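\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\newcommand{\Expl}{\operatorname{Expl}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rmax}{r_{\max}}

\title{Optimal Penalties and an Exact Formulation for\\ Balancing Equilibria \& Social Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MESOB-OMO is a penalized optimization problem that trades social welfare against exploitability in a mean-field game. Its existing guarantee of approximate Pareto efficiency requires penalties of order $\epsilon^{-2}$, with an unspecified constant. Under the same assumptions, we determine the required penalties up to an absolute constant. They are of order $\epsilon^{-1}$, and for small $\epsilon$ our upper and lower bounds match in the horizon, the numbers of states and actions, the Lipschitz constants and the trade-off weights. We then give a least-squares formulation with no penalty parameter. It represents every Pareto-efficient policy exactly, including those that MESOB-OMO misses for all parameter values, and it approximates any point of the Pareto frontier in logarithmically many solves. For monotone games with affine rewards, population-independent dynamics and concave welfare, a small regularizer makes MESOB-OMO convex, and $O(1/\epsilon)$ gradient steps suffice.
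\end{abstract}

\section{Introduction}

A platform that recommends bids to many advertisers has two concerns. The recommendation should be good for the market, and an individual advertiser should gain little by ignoring it. \citet{mesob} model this as a bi-objective problem on a mean-field game, called MESOB, in which welfare is maximized and exploitability is minimized.

Their method, MESOB-OMO, weights the two objectives by $\lambda_1,\lambda_2$ and enforces the flow and Bellman equations by quadratic penalties $\rho_1,\rho_2$. Their main theorem states that an $\epsilon$-suboptimal solution yields an $(\epsilon/\lambda_1,\epsilon/\lambda_2)$-Pareto efficient policy if
\begin{equation}\label{eq:old}
\min\{\rho_1,\rho_2\}>C\,\lambda_2^2\max\{\lambda_1,\lambda_2,1\}/\epsilon^2,
\end{equation}
where $C$ depends on the game. Large penalties make the problem ill-conditioned, so a planner needs to know how large they have to be. The planner also needs to know whether the desired trade-off can be reached at all. This paper answers both questions.

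\paragraph{Contributions.}
First, we replace \eqref{eq:old} by explicit thresholds of order $1/\epsilon$ (Theorem~\ref{thm:upper}). The threshold for $\rho_2$ is $\lambda_2^2(T+1)/\epsilon$, where $T$ is the horizon, and it depends on nothing else about the game. Second, we prove that both thresholds are optimal up to an absolute constant, in all parameters at once and even for exact minimizers (Theorem~\ref{thm:lower}). We also show that the dependence on the weights in \eqref{eq:old} is insufficient when $\lambda_1\gg\lambda_2$ (Proposition~\ref{prop:weights}). Third, we remove the penalty parameters by an exact formulation that reaches the entire Pareto frontier (Theorem~\ref{thm:exact}). This gives a non-asymptotic guarantee for equilibrium selection. Finally, for a class of monotone games we remove the assumption that a global solver is available (Theorem~\ref{thm:convex}).

\paragraph{Related work.}
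MESOB-OMO builds on the equilibrium formulation MF-OMO of \citet{mfomo}; see \citet{monograph} for a recent account. Our Lemma~\ref{lem:error} sharpens the error bounds in \citet[Theorem~8]{mfomo} and \citet[Lemma~3]{mesob}. The step from an error bound to a quadratic penalty of order $1/\epsilon$ is known in bilevel optimization \citep{shen,chen}. Those results take the error-bound constant as given. Here we identify it up to an absolute factor, and prove that smaller penalties cause a loss in both objectives simultaneously. One of our hard games amplifies small errors through the population dynamics, a mechanism that \citet{yardim} used for finite-player approximation.

Welfare has also been optimized over other solution sets. \citet{stackelberg} describe approximate mean-field equilibria by nonconvex constraints. \citet{liu} compute a welfare--exploitability frontier for correlated strategies in finite games, and \citet{campi} optimize over mean-field coarse correlated equilibria. We are not aware of an earlier improvement of \eqref{eq:old}.

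It is classical that weighted sums miss nonconvex parts of a Pareto frontier \citep{das}. Our exact formulation combines Lemma~\ref{lem:error} with two classical ideas: constraining one of the objectives \citep{haimes}, and treating a target value as a least-squares residual \citep{morrison}.

\section{Problem formulation and solutions}

\subsection{Problem formulation}

\paragraph{Agent dynamics.}
There are $S$ states $\cS$, $A$ actions $\cA$, and $H:=T+1$ periods $t=0,\dots,T$. The initial distribution is $\mu_0>0$. A flow is an element $L$ of $\cL:=\Delta(\cS\times\cA)^H$. Against $L$, an agent earns $r_t(s,a,L_t)$ and moves according to $P_t(\cdot|s,a,L_t)$. Let $J(\pi,L)$ be the expected total reward of a Markov policy $\pi$ started from $\mu_0$. The flow $L=\Gamma(\pi)$ induced by $\pi$ is given by
\[
L_0(s,a)=\mu_0(s)\pi_0(a|s),\qquad
L_{t+1}(s',a')=\pi_{t+1}(a'|s')\sum_{s,a}L_t(s,a)P_t(s'|s,a,L_t).
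\]

\paragraph{Exploitability and welfare.}
The exploitability of $\pi$ is
\[
\Expl(\pi):=\max_{\pi'}J(\pi',\Gamma(\pi))-J(\pi,\Gamma(\pi)),
\]
and $\pi$ is a Nash equilibrium when $\Expl(\pi)=0$. The welfare $V(L)$ is a function $F$ of finitely many metrics $\sum_{t,s,a}L_t(s,a)r_t^{(k)}(s,a,L_t)$.

\begin{definition}[\citealp{mesob}]
A policy $\pi$ is $(\epsilon_1,\epsilon_2)$-Pareto efficient if no policy $\pi'$ satisfies both $V(\Gamma(\pi'))\ge V(\Gamma(\pi))+\epsilon_1$ and $\Expl(\pi')\le\Expl(\pi)-\epsilon_2$ with at least one inequality strict. Pareto efficiency is the case $\epsilon_1=\epsilon_2=0$.
\end{definition}

\paragraph{Assumptions.}
Let $\rmax:=\sup|r_t|$. Throughout, we assume that
\begin{equation}\label{eq:lip}
\begin{gathered}
\|P_t(\cdot|s,a,\nu)-P_t(\cdot|s,a,\nu')\|_1\le C_P\|\nu-\nu'\|_1,\\
|r_t(s,a,\nu)-r_t(s,a,\nu')|\le C_r\|\nu-\nu'\|_1,\qquad
|V(L)-V(L')|\le C_V\textstyle\sum_t\|L_t-L'_t\|_1 .
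\end{gathered}
\end{equation}
This follows from the hypothesis of \citet{mesob} that $P_t,r_t,r_t^{(k)}$ and $F$ are Lipschitz. We enlarge $C_r$ if necessary so that $C_r\ge\rmax$.

\paragraph{MESOB-OMO.}
The variables are a flow $d$, values $y\in\mathbb R^{SH}$ and slacks $z\in\mathbb R^{SAH}$. Write $r(d)$ for the array $r_t(s,a,d_t)$ and, with $y_{T+1}:=0$, put
\[
(D_dy)_t(s,a):=y_t(s)-\sum_{s'}P_t(s'|s,a,d_t)\,y_{t+1}(s').
\]
The Bellman residual is $\xi:=D_dy-r(d)-z$. The consistency residual $e$ is
\[
e_0(s):=\sum_a d_0(s,a)-\mu_0(s),\qquad
e_{t+1}(s'):=\sum_a d_{t+1}(s',a)-\sum_{s,a}d_t(s,a)P_t(s'|s,a,d_t).
\]
Let $Y:=SH(H+1)\rmax/2$. For positive $\lambda_1,\lambda_2,\rho_1,\rho_2$, the problem is
\begin{equation}\label{eq:omo}\tag{MESOB-OMO}
\begin{array}{ll}
\text{minimize}& f(y,z,d):=-\lambda_1V(d)+\lambda_2z^\top d+\rho_1\|e\|_2^2+\rho_2\|\xi\|_2^2\\[2pt]
\text{over}&\Theta:=\{d\in\cL,\ \|y\|_2\le Y,\ z\ge0,\ \one^\top z\le2AY\}.
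\end{array}
\end{equation}
The vector called $y$ by \citet{mesob} is our $(y_1,\dots,y_T,-y_0)$, and their $g^{\rm CS}$ and $h^{\rm BR}$ are $\|e\|_2^2$ and $\|\xi\|_2^2$. Let $f^\star$ be the optimal value. A point of $\Theta$ is $\epsilon$-suboptimal if $f\le f^\star+\epsilon$ there. The set $\Pi(d)$ of retrieved policies consists of all $\pi$ with $d_t(s,a)=\pi_t(a|s)\sum_{a'}d_t(s,a')$.

\begin{remark}\label{rem:radius}
The bound on $\one^\top z$ printed in \citet{mfomo} and \citet{mesob} is $SA(T^2+T+2)\rmax$. Ours is $SA(T^2+3T+2)\rmax$, because the printed one can exclude the true Bellman slacks. For example, take $T=1$, $S=A=6$ and one absorbing state with reward $-1$. In each other state, one action earns $1$ and stays, while the others earn $-1$ and lead to absorption. The slacks sum to $150>144$. For nonnegative rewards, all our results hold with either bound. The games in Theorem~\ref{thm:lower} and \S\ref{sec:case} have nonnegative rewards.
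\end{remark}

\subsection{Optimal penalties for MESOB-OMO}

Define
\[
G_n:=\sum_{i=0}^{n-1}(1+C_P)^i,\qquad
\Lambda:=\Big(S\sum_{n=1}^HG_n^2\Big)^{1/2},\qquad
K_V:=C_V\Lambda,\qquad K_E:=Y+4C_r\Lambda .
\]
The effect of finite penalties is measured by
\[
B:=\frac{K_\lambda^2}{4\rho_1}+\frac{\lambda_2^2H}{2\rho_2},
\qquad\text{where } K_\lambda:=\lambda_1K_V+\lambda_2K_E .
\]
Let $\phi(\pi):=-\lambda_1V(\Gamma(\pi))+\lambda_2\Expl(\pi)$ and $\phi^\star:=\min_\pi\phi(\pi)$.

\begin{theorem}\label{thm:upper}
Let $\epsilon\ge0$, let $(y,z,d)$ be $\epsilon$-suboptimal for \eqref{eq:omo}, and let $\pi\in\Pi(d)$. Then $\phi(\pi)\le\phi^\star+\epsilon+B$, and $\pi$ is $\big(\frac{\epsilon+B}{2\lambda_1},\frac{\epsilon+B}{2\lambda_2}\big)$-Pareto efficient. In particular, for $\epsilon>0$ it is $(\epsilon/\lambda_1,\epsilon/\lambda_2)$-Pareto efficient whenever
\begin{equation}\label{eq:new}
\rho_1\ge\frac{K_\lambda^2}{2\epsilon}\qquad\text{and}\qquad\rho_2\ge\frac{\lambda_2^2(T+1)}{\epsilon}.
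\end{equation}
\end{theorem}

The gain over \eqref{eq:old} does not depend on how the objective is scaled. For $(\delta,\delta)$-Pareto efficiency one takes $\lambda_1=\lambda_2=\epsilon/\delta$. The ratio of penalty to solver tolerance is then at least of order $\delta^{-3}$ in \eqref{eq:old}, and is of order $\delta^{-2}$ in \eqref{eq:new}. The next theorem shows that every term of $B$ is needed.

\begin{theorem}\label{thm:lower}
Let $c=10^{-8}$. Fix any $S\ge2$, $A\ge3$, $T\ge1$, $C_P\ge0$, $C_r\ge\rmax>0$, $C_V>0$ and $\lambda_1,\lambda_2>0$. There are two games with these parameters and a number $\rho_0$ with the following property. For all $\rho_1,\rho_2\ge\rho_0$, in at least one of the two games, no policy retrieved from a $cB$-suboptimal point is $(cB/\lambda_1,cB/\lambda_2)$-Pareto efficient.
\end{theorem}

Consequently \eqref{eq:new} is optimal up to an absolute constant. Indeed, suppose its conclusion holds in both games for all $\rho_1\ge\bar\rho_1$ and $\rho_2\ge\bar\rho_2$. Applying Theorem~\ref{thm:lower} to a minimizer with $\rho_i=\max\{\bar\rho_i,\rho_0\}$ gives $cB<\epsilon$. For all small $\epsilon$, this forces
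\[
\bar\rho_1>\frac c2\cdot\frac{K_\lambda^2}{2\epsilon},\qquad
\bar\rho_2>\frac c2\cdot\frac{\lambda_2^2(T+1)}{\epsilon}.
\]
For fixed $C_P>0$, the consistency penalty must therefore grow like $(1+C_P)^{2T}$, while the Bellman penalty grows linearly in $T$. The two games do not depend on $\epsilon$, so the order $1/\epsilon$ cannot be improved even with a game-dependent constant.

\subsection{An exact formulation for the whole frontier}

To go further, one has to change the formulation. Given a welfare target $v$ and an exploitability budget $b\ge0$, consider
\begin{equation}\label{eq:target}
\min_{(y,z,d)\in\Theta,\ u\in\mathbb R^2_+}\quad
f^{v,b}:=(V(d)-v-u_1)^2+(z^\top d-b+u_2)^2+\|e\|_2^2+\|\xi\|_2^2 .
\end{equation}
This problem has the same simple convex constraints as before, and its objective is as smooth as $P_t$, $r_t$ and $V$. Let
\[
V^\star(b):=\max\{V(\Gamma(\pi)):\Expl(\pi)\le b\}.
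\]
The constraint set is compact. It is nonempty because a Nash equilibrium exists whenever $P_t$ and $r_t$ are continuous \citep[Proposition~1]{mfomo}.

\begin{theorem}\label{thm:exact}
\begin{enumerate}
\item[(i)] The policies retrieved from zeros of $f^{v,b}$ are exactly those with $V(\Gamma(\pi))\ge v$ and $\Expl(\pi)\le b$. In particular, if $(v,b)$ is the pair of values of a Pareto-efficient policy, they are exactly the policies with these values.
\item[(ii)] Let $b\ge0$, $\epsilon_1,\epsilon_2>0$, and
\[
\tau:=\min\Big\{\frac{\epsilon_1^2}{4(1+K_V^2)},\ \frac{\epsilon_2^2}{1+K_E^2+2H}\Big\}.
\]
Suppose a solver for \eqref{eq:target} returns a feasible point, whose value is at most $\tau$ whenever a zero exists. Then bisection on $v$, with at most $1+\lceil\log_2(1+8HC_V/\epsilon_1)\rceil$ calls, finds an $(\epsilon_1,\epsilon_2)$-Pareto efficient policy $\pi$ with
\[
V(\Gamma(\pi))>V^\star(b)-\epsilon_1,\qquad \Expl(\pi)\le b+\epsilon_2 .
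\]
\end{enumerate}
\end{theorem}

Every Pareto-efficient policy has welfare $V^\star(b)$ at its own exploitability $b$, so part (ii) covers the entire frontier. With $b=0$, it gives an $\epsilon_2$-equilibrium whose welfare is at least that of the best exact equilibrium minus $\epsilon_1$. The equilibrium selection result of \citet[Theorem~2]{mesob} concerns limit points only.

\begin{remark}
A quadratic tolerance is unavoidable for smooth objectives. Take one state, two actions, $r_0(a,\nu)=1-\nu(a)$ and no later rewards. If $p$ is the mass of the first action, then $\Expl=\max\{p,1-p\}\,|2p-1|\ge|p-\frac12|$. Consider any objective with $\beta$-Lipschitz gradient on the product of $\cL$ with a set of auxiliary variables. Suppose that it has a minimizer, and that all its $\tau$-suboptimal points give $\Expl\le\epsilon_2\le1/8$. At a minimizer $p$ is interior, so the derivative in $p$ vanishes. Shifting $p$ by $3\epsilon_2$ violates the guarantee and raises the objective by at most $9\beta\epsilon_2^2$. Hence $\tau<9\beta\epsilon_2^2$.
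\end{remark}

\subsection{Global solution for affine monotone games}

Like the theorem of \citet{mesob}, the guarantees above presuppose a solver for a nonconvex problem. For the following class of games, penalties of the size \eqref{eq:new} also make MESOB-OMO nearly convex, despite its bilinear term $z^\top d$.

\begin{theorem}\label{thm:convex}
Suppose that $P_t$ does not depend on the population, that $r(d)$ is affine with $\ip{r(d)-r(d')}{d-d'}\le0$ on $\cL$, and that $V$ is concave with Lipschitz gradient. Then
\[
\tilde f:=f+\frac{\lambda_2^2}{4\rho_1}\|y\|_2^2+\frac{\lambda_2^2}{4\rho_2}\|d\|_2^2
\]
is convex on $\Theta$. Let $0<\epsilon\le1$ and set $\rho_1,\rho_2$ to twice the thresholds in \eqref{eq:new}. Then $O(1/\epsilon)$ accelerated projected gradient steps on $\tilde f$ yield an $(\epsilon/\lambda_1,\epsilon/\lambda_2)$-Pareto efficient policy. The implied constant is polynomial in $S,A,T,\lambda_1,\lambda_2,C_r,C_V$ and the Lipschitz constant of $\nabla V$.
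\end{theorem}

\section{Case study: a binary recommendation}\label{sec:case}

Two small games illustrate how these results differ from the earlier guarantee. In both, $T=1$, $\cA=\{0,1\}$, states never change, $r_0(s,a,\nu)=\one_{\{a=0\}}$ and $r_1=0$. Let $p$ denote the mass that a flow puts on action $1$ at time $0$. For the flow induced by a policy, $p$ equals the exploitability.

\subsection{Trade-offs that no weights reach}

Take one state and $V=p^2$. Both welfare and exploitability increase with $p$, so every policy is Pareto efficient. With the other variables fixed, $f-\lambda_1p(1-p)$ is affine in $p$, and it is at least $f^\star$ at $p=0$ and $p=1$. Thus $f\ge f^\star+\lambda_1p(1-p)$.

For all weights and penalties, an $\epsilon$-suboptimal point therefore satisfies $p(1-p)\le\epsilon/\lambda_1$. As the welfare accuracy $\epsilon/\lambda_1$ tends to zero, MESOB-OMO retains only the two endpoints of the frontier. In contrast, \eqref{eq:target} with $(v,b)=(p^2,p)$ recovers any prescribed $p$ exactly.

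\subsection{A large weight on welfare}

The threshold \eqref{eq:new} is quadratic in $\lambda_1$, whereas \eqref{eq:old} is linear. The linear dependence does not suffice.

\begin{proposition}\label{prop:weights}
There is a game with polynomial data and the following property. For every $C>0$, some $\epsilon,\lambda_1,\lambda_2,\rho_1,\rho_2$ satisfy \eqref{eq:old}, yet no policy retrieved from an $\epsilon$-suboptimal point is $(\epsilon/\lambda_1,\epsilon/\lambda_2)$-Pareto efficient.
\end{proposition}

The game has two states, uniform $\mu_0$ and $V=px-p^6$, where $x+\frac12$ is the mass of the first state at time $0$. Every induced flow has $x=0$. The optimizer, however, gains welfare by choosing a slightly inconsistent flow with $x>0$.

\section{Conclusions}

The worst-case Pareto error of a minimizer of MESOB-OMO is, for large penalties, equal to $B$ up to an absolute constant when measured in the weighted objectives. This determines how both penalties must be chosen. A least-squares formulation dispenses with the penalties and reaches the whole frontier. We have not optimized the constant $c$. Outside the class of Theorem~\ref{thm:convex} we make no claim about running time, and approximate equilibrium computation is already PPAD-hard in general \citep{yardim}.

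\appendix
\section*{Appendix}

\section{From residuals to welfare and exploitability}

Collecting the coefficient of each $y_t(s)$ gives, for every $d\in\cL$ and every $y$,
\begin{equation}\label{eq:parts}
\ip{d}{D_dy}=\ip{\mu_0}{y_0}+\ip ey .
\end{equation}
Let $q$ be the occupation measure of a policy $\pi'$ played against $d$. The same computation gives $\ip q{D_dy}=\ip{\mu_0}{y_0}$. Subtracting, and using $D_dy=r(d)+z+\xi$, we obtain
\begin{equation}\label{eq:gap}
J(\pi',d)-\ip d{r(d)}=z^\top d-z^\top q-\ip ey+\ip{d-q}{\xi}.
\end{equation}

The first lemma is the dual construction of \citet[Theorem~9]{mfomo}, stated for arbitrary flows and rewards.

\begin{lemma}\label{lem:cert}
Let $d\in\cL$ and let $\tilde r$ be an array with $|\tilde r|\le\rmax$. Let $y$ be the optimal value function of the MDP with kernels $P_t(\cdot|\cdot,\cdot,d_t)$ and rewards $\tilde r$, and put $z:=D_dy-\tilde r$. Then $(y,z,d)\in\Theta$ and $\xi=\tilde r-r(d)$. If $d=\Gamma(\pi)$ and $\tilde r=r(d)$, then $e=0$, $\xi=0$ and $z^\top d=\Expl(\pi)$. Consequently $f^\star\le\phi^\star$.
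\end{lemma}

\begin{proof}
Bellman's equation gives $|y_t|\le(H-t)\rmax$ and $0\le z_t\le2(H-t)\rmax$. Summing gives $\|y\|_2\le\|y\|_1\le Y$ and $\one^\top z\le2AY$. If $\tilde r\ge0$, then $z_t\le(H-t)\rmax$, so $\one^\top z\le AY\le SA(T^2+T+2)\rmax$, as needed for Remark~\ref{rem:radius}. For the identity $z^\top d=\Expl(\pi)$, apply \eqref{eq:gap} to a greedy policy $\pi'$, for which $z^\top q=0$.
\end{proof}

\begin{lemma}\label{lem:error}
Let $(y,z,d)\in\Theta$, $\pi\in\Pi(d)$ and $L=\Gamma(\pi)$. Then $\sum_t\|L_t-d_t\|_1\le\Lambda\|e\|_2$, and
\[
|V(L)-V(d)|\le K_V\|e\|_2,\qquad
\Expl(\pi)\le z^\top d+K_E\|e\|_2+\sqrt{2H}\,\|\xi\|_2 .
\]
\end{lemma}

\begin{proof}
Put $\delta_t:=\|L_t-d_t\|_1$. Both $L_t$ and $d_t$ have conditional action law $\pi_t$, so $\delta_t$ is also the distance between their state marginals. Hence $\delta_0=\|e_0\|_1$ and $\delta_{t+1}\le(1+C_P)\delta_t+\|e_{t+1}\|_1$. It follows that $\delta_t\le\sum_{j\le t}(1+C_P)^{t-j}\|e_j\|_1$.

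We have $\sum_{i<n}C_P(n-1-i)(1+C_P)^i=G_n-n$. Therefore both $\sum_t\delta_t$ and $\sum_tC_P(T-t)\delta_t$ are at most $\sum_jG_{H-j}\|e_j\|_1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:delta}
\sum_t\delta_t\le\Lambda\|e\|_2,\qquad\sum_tC_P(T-t)\delta_t\le\Lambda\|e\|_2 .
\end{equation}
This proves the first two claims.

Let $\pi'$ be a best response to $L$, let $v_t$ be its value function against $L$, and let $q$ be its occupation measure against $d$. Telescoping gives
\[
J(\pi',L)-J(\pi',d)=\sum_t\big\langle q_t,\ r_t(L_t)-r_t(d_t)+(P_t(L_t)-P_t(d_t))v_{t+1}\big\rangle .
\]
Since $|v_{t+1}|\le(T-t)\rmax$, \eqref{eq:delta} bounds this by $(C_r+\rmax)\Lambda\|e\|_2$. The same bound holds for $\ip d{r(d)}-J(\pi,L)=\ip d{r(d)}-\ip L{r(L)}$. Finally, $z^\top q\ge0$ and $\|d-q\|_2^2\le2H$, so \eqref{eq:gap} gives
\[
J(\pi',d)-\ip d{r(d)}\le z^\top d+Y\|e\|_2+\sqrt{2H}\,\|\xi\|_2 .
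\]
Add the three bounds and use $\rmax\le C_r$.
\end{proof}

\section{Technical proofs}

\subsection{Proof of Theorem \ref{thm:upper}}

By Lemma~\ref{lem:error},
\[
\phi(\pi)\le f(y,z,d)+\big(K_\lambda\|e\|_2-\rho_1\|e\|_2^2\big)+\big(\lambda_2\sqrt{2H}\,\|\xi\|_2-\rho_2\|\xi\|_2^2\big)\le f(y,z,d)+B .
\]
Lemma~\ref{lem:cert} now gives $\phi(\pi)\le\phi^\star+\epsilon+B$. A policy $\pi'$ contradicting the claimed Pareto efficiency would have $\phi(\pi')<\phi(\pi)-\epsilon-B\le\phi^\star$, which is impossible. Under \eqref{eq:new}, $B\le\epsilon$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Each of the two games has actions whose use worsens both true objectives but lets the optimizer profit from nonzero residuals. We show that every near-minimizer uses these actions. Put
\[
\sigma:=\frac{\lambda_2^2}{\rho_2},\qquad W:=\lambda_1C_V+\lambda_2C_r,\qquad
B_1:=H\sigma+\frac{W^2\Lambda^2}{\rho_1},\qquad B_2:=\frac{\lambda_2^2Y^2}{\rho_1}.
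\]
Since $K_\lambda\le4W\Lambda+\lambda_2Y$, we have $B\le8B_1+B_2/2$. We use Game I when $B_2<1152B_1$, in which case $B\le584B_1$. Otherwise we use Game II, and then $B\le B_2$.

The games involve a small constant $\kappa>0$. We choose $\kappa$ first and then a large $\rho_0$, both depending only on the fixed parameters. Actions are numbered $0,\dots,A-1$.

Let $(y,z,d)$ be $cB$-suboptimal, $\pi\in\Pi(d)$ and $L=\Gamma(\pi)$. Say that $\pi$ \emph{loses} $\gamma$ if some policy improves both $\lambda_1V$ and $\lambda_2\Expl$ by at least $\gamma$. It suffices to show that $\pi$ loses some $\gamma>cB$.

We have $\rho_1\|e\|_2^2\le\phi^\star+cB+\lambda_1\max_\cL V$. By Lemma~\ref{lem:error}, $d-L\to0$ uniformly as $\rho_0\to\infty$. Since $\mu_0>0$, and $d_t$ and $L_t$ share the conditional law $\pi_t$, for large $\rho_0$ we have
\begin{equation}\label{eq:compare}
d_t\le2L_t\quad\text{whenever the state marginal of $L_t$ is $\mu_0$.}
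\end{equation}

\paragraph{Game I.}
Choose $I\subset\cS$ with $|I|=\lfloor S/2\rfloor$, and states $s_0\notin I$ and $s_1\in I$. Choose $\mu_0>0$ with $\mu_0(I)=x_0:=1/(200H)$ and $\mu_0(s_0)\ge0.99$. For $\nu\in\Delta(\cS\times\cA)$, let $p=p(\nu)$ be the mass of the nonzero actions, and let $w=w(\nu):=\max\{\nu(I\times\cA)-x_0,0\}$.

Whatever its action, an agent outside $I$ moves to $s_1$ with probability $\min\{1,C_Pw\}$ and otherwise stays. Agents in $I$ stay. The rewards are $r_t(s,a,\nu)=\rmax-\ell(a,\nu)/\lambda_2$, with costs
\[
\ell(0,\nu)=\kappa(1+2p)-\min\{\lambda_2C_rw,\,50\kappa p,\,\kappa/2\},\qquad
\ell(1,\nu)=0,\qquad \ell(a,\nu)=50\kappa p\quad(a\ge2).
\]
The welfare is a single metric, given by
\[
-\lambda_1V(L)=\sum_t\big[2\kappa p(L_t)-\min\{\lambda_1C_Vw(L_t),\,50\kappa p(L_t)\}\big].
\]
Both $p$ and $w$ are $\frac12$-Lipschitz for $\|\cdot\|_1$. So for small $\kappa$, \eqref{eq:lip} holds and $0\le r_t\le\rmax$.

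\emph{Step 1: the loss of $\pi$.}
Every induced flow has state marginal $\mu_0$ and $w=0$ at all times. With $p_t:=p(L_t)$,
\[
-\lambda_1V(L)=2\kappa\sum_tp_t,\qquad\lambda_2\Expl(\pi)\ge\kappa\sum_t(1+p_t-2p_t^2).
\]
For the policy that always plays $0$, these quantities are $0$ and $\kappa H$. Hence $\phi^\star\le\kappa H$ and $\phi(\pi)\ge\kappa H+\kappa\sum_tp_t$. Theorem~\ref{thm:upper} gives $\kappa\sum_tp_t\le2B$, so every $p_t\le1/4$ when $\rho_0$ is large. Comparing with the same policy, $\pi$ loses $\frac\kappa2\sum_tp_t$. By \eqref{eq:compare}, it loses $\frac\kappa4\sum_tp(d_t)$.

\emph{Step 2: a lower bound on $f$.}
Let $q_t$ have the state marginal of $d_t$, split equally between actions $1$ and $2$. Then $\|q_t-d_t\|_2^2\le\|q_t\|_2^2+\|d_t\|_2^2\le3/2$. Transitions do not depend on the action, so $\ip{q-d}{D_dy}=0$, and therefore $z^\top d\ge\ip{q-d}{r(d)+\xi}$. Completing the square in $\xi$ gives
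\[
\lambda_2z^\top d+\rho_2\|\xi\|_2^2\ge\sum_t\ip{d_t-q_t}{\ell(\cdot,d_t)}-\tfrac38H\sigma .
\]
With $p=p(d_t)$, the $t$-th summand is at least $\kappa(1-p)(1+2p)-75\kappa p$. The $t$-th term of $-\lambda_1V(d)$ is at least $2\kappa p-50\kappa p$. Since $(1-p)(1+2p)+2p\ge1$,
\begin{equation}\label{eq:I-low}
f(y,z,d)\ge H(\kappa-0.375\sigma)-125\kappa\sum_tp(d_t).
\end{equation}

\emph{Step 3: an upper bound on $f^\star$.}
We construct a test flow $\hat d$. Let $\eta:=0.045W/\rho_1$ and $\eta_t:=\eta SG_{H-t}$. Define its state marginals $m_t$ recursively, so that its consistency residuals are
\[
\hat e_t=\eta_t\big(\one_I/|I|-\one_{I^c}/|I^c|\big).
\]
This is possible because the dynamics depend only on the state marginal. The $m_t$ have total mass one and tend to $\mu_0$ as $\rho_1\to\infty$, so they are probability vectors for large $\rho_0$. As $1/|I|+1/|I^c|\le5/S$, we have $\|\hat e\|_2^2\le5\eta^2\Lambda^2$.

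Let $w_t:=m_t(I)-x_0\ge0$. For large $\rho_0$ we have $w_t\le x_0$ and $C_Pw_t\le1$. Then $w_0=\eta_0$ and
\[
w_{t+1}=w_t+C_Pw_t(1-x_0-w_t)+\eta_{t+1}\ge(1+C_P)(1-2x_0)w_t+\eta_{t+1}.
\]
Because $(1-2x_0)^H\ge\frac12$, it follows that $\sum_tw_t\ge\frac12\sum_jG_{H-j}\eta_j=\frac12\eta\Lambda^2$.

Define $u_t$ by $50\kappa u_t=Ww_t+\sigma/2$, and set $\hat d_t(s,1)=u_tm_t(s)$ and $\hat d_t(s,0)=(1-u_t)m_t(s)$. For large $\rho_0$,
\[
u_t\le0.01,\qquad\hat d_t(s_0,0)\ge0.98,\qquad\lambda_2C_rw_t\le\kappa/2,\qquad\sigma\le\kappa/2 .
\]
In particular, at $\hat d_t$ the minima defining $\ell$ and $V$ equal their first entries.

Obtain $\tilde r$ from $r(\hat d)$ by lowering the cost of $(s_0,0)$ and raising the cost of $(s_0,1)$, each by $\sigma/2$ in every period. Action $1$ remains optimal in every state, and $0\le\tilde r\le\rmax$. Apply Lemma~\ref{lem:cert} to $\hat d$ and $\tilde r$. The resulting Bellman penalty is $\sigma/2$ per period. Apart from the consistency penalty, period $t$ contributes to $f$ the amount
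\begin{align*}
&2\kappa u_t-\lambda_1C_Vw_t+(1-u_t)\big[\kappa(1+2u_t)-\lambda_2C_rw_t\big]-\sigma\hat d_t(s_0,0)+\sigma/2\\
&\qquad\le\kappa+3\kappa u_t-0.99Ww_t-0.48\sigma\ \le\ \kappa-0.9Ww_t-0.45\sigma .
\end{align*}
Therefore
\begin{equation}\label{eq:I-up}
f^\star\le H(\kappa-0.45\sigma)-0.45W\eta\Lambda^2+5\rho_1\eta^2\Lambda^2
\le H(\kappa-0.45\sigma)-0.01\,W^2\Lambda^2/\rho_1 .
\end{equation}

Subtracting \eqref{eq:I-up} from \eqref{eq:I-low} gives $cB\ge B_1/100-125\kappa\sum_tp(d_t)$. Since $cB\le B_1/200$, we get $\kappa\sum_tp(d_t)\ge B_1/25000$. By Step 1, $\pi$ loses $10^{-5}B_1>cB$.

\paragraph{Game II.}
Take any $\mu_0>0$ and distinct states $s_0,s_1$, and put $\theta:=12\kappa/(\lambda_2Y)$. At time $0$, action $2$ leads to $s_1$ with probability $\theta$ and to $s_0$ otherwise. All other transitions lead to $s_0$. Rewards vanish after time $0$, and $r_0(s,a)=\rmax-\ell(a)/\lambda_2$, where
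\[
\ell(1)=0,\qquad\ell(2)=3\kappa,\qquad\ell(a)=2\kappa\quad(a\ne1,2).
\]
Let $\alpha_a(L)$ be the mass of action $a$ in $L_0$, and define $-\lambda_1V=\kappa(4\alpha_1+\alpha_2)$. For small $\kappa$, we have $\theta\le1$ and $0\le r_t\le\rmax$, and \eqref{eq:lip} holds.

\emph{Step 1: the loss of $\pi$.}
Here $\lambda_2\Expl(\pi)=\kappa(2-2\alpha_1(L)+\alpha_2(L))$. Replacing action $2$ by action $0$ shows that $\pi$ loses $\kappa\alpha_2(L)$. By \eqref{eq:compare}, it loses $\kappa\alpha_2(d)/2$.

\emph{Step 2: a lower bound on $f$.}
Let $q_0$ have the state marginal of $d_0$ and use only action $1$. Then
\[
\ip{z_0}{d_0}\ge\ip{z_0}{d_0-q_0}=\ip{q_0-d_0}{r_0+\xi_0}-\theta\alpha_2(d)\big(y_1(s_1)-y_1(s_0)\big).
\]
We have $\|q_0-d_0\|_2^2\le2$ and $\lambda_2\theta|y_1(s_1)-y_1(s_0)|\le12\sqrt2\,\kappa\le17\kappa$. Completing the square in $\xi_0$ and adding the welfare term gives
\begin{equation}\label{eq:II-low}
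f(y,z,d)\ge2\kappa-15\kappa\alpha_2(d)-\sigma/2 .
\end{equation}

\emph{Step 3: an upper bound on $f^\star$.}
Let $u:=\kappa/(4\rho_1\theta^2)$, which is at most $1$ for large $\rho_0$. Let $\hat d_0$ have state marginal $\mu_0$ and play actions $2$ and $0$ with probabilities $u$ and $1-u$. For $t\ge1$, let $\hat d_t$ be the point mass at $(s_0,0)$. Then $\|\hat e\|_2^2=2\theta^2u^2$.

Take $\hat y_0=\rmax\one$, $\hat y_1=\frac Y4\one_{\{s_1\}}$, $\hat y_t=0$ for $t\ge2$, and $\hat z=D_{\hat d}\hat y-r(\hat d)$. Explicitly, $\hat z_0(s,2)=0$, $\hat z_0(s,a)=\ell(a)/\lambda_2$ for $a\ne2$, and $\hat z_1(s_1,a)=Y/4$. All other entries vanish. Since $S\rmax\le Y/3$, we have $\|\hat y\|_2\le Y$ and $\one^\top\hat z\le AY$. The point is thus feasible, and
\[
f^\star\le2\kappa-\kappa u+2\rho_1\theta^2u^2=2\kappa-B_2/1152 .
\]

In the present case $\sigma/2\le B_1/2\le B_2/2304$. With \eqref{eq:II-low}, this gives $cB\ge B_2/2304-15\kappa\alpha_2(d)$. Since $cB\le B_2/4608$, we get $\kappa\alpha_2(d)\ge B_2/69120$. By Step 1, $\pi$ loses $B_2/138240>cB$. \qed

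\subsection{Proof of Theorem \ref{thm:exact}}

Take a feasible point of \eqref{eq:target} and $\pi\in\Pi(d)$. Lemma~\ref{lem:error}, the constraint $u\ge0$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:ls}
V(\Gamma(\pi))\ge v-\sqrt{(1+K_V^2)f^{v,b}},\qquad
\Expl(\pi)\le b+\sqrt{(1+K_E^2+2H)f^{v,b}} .
\end{equation}

\paragraph{Proof of (i).}
By \eqref{eq:ls}, a policy retrieved from a zero meets both targets. Conversely, suppose $\pi$ meets both. Lemma~\ref{lem:cert} with $d=\Gamma(\pi)$, together with $u=(V(d)-v,\ b-\Expl(\pi))$, gives a zero with $\pi\in\Pi(d)$. The last assertion follows from the definition of Pareto efficiency.

\paragraph{Proof of (ii).}
Call a target $v$ successful if the solver returns a value at most $\tau$. By (i), every $v\le V^\star(b)$ is successful. Pick any $d^0\in\cL$ and start with $v_\pm=V(d^0)\pm2HC_V$, so that $v_-\le V^\star(b)\le v_+$. Call the solver at $v_-$. While $v_+-v_-\ge\epsilon_1/2$, call it at the midpoint, which replaces $v_-$ on success and $v_+$ on failure. This uses at most the stated number of calls. At all times, $v_-$ is successful and $v_+\ge V^\star(b)$.

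Retrieve $\pi$ from the point returned for the final $v_-$. By \eqref{eq:ls}, $\Expl(\pi)\le b+\epsilon_2$ and
\[
V(\Gamma(\pi))\ge v_--\epsilon_1/2>v_+-\epsilon_1\ge V^\star(b)-\epsilon_1 .
\]
If $\Expl(\pi')\le\Expl(\pi)-\epsilon_2$, then $\Expl(\pi')\le b$, and so $V(\Gamma(\pi'))\le V^\star(b)<V(\Gamma(\pi))+\epsilon_1$. Hence $\pi$ is $(\epsilon_1,\epsilon_2)$-Pareto efficient. \qed

\subsection{Proof of Theorem \ref{thm:convex}}

Here $D_d=D$ is constant, $e$ and $\xi$ are affine, and $\tilde f+\lambda_1V$ is a quadratic polynomial. Fix two points of $\Theta$, and let a bar denote the difference of a quantity between them. Identity \eqref{eq:parts} gives $\ip{\bar d}{D\bar y}=\ip{\bar e}{\bar y}$. Since $\bar z=D\bar y-\bar r-\bar\xi$ and $\ip{\bar r}{\bar d}\le0$,
\[
\ip{\bar z}{\bar d}\ge\ip{\bar e}{\bar y}-\ip{\bar\xi}{\bar d}.
\]
The quadratic coefficient of $\tilde f+\lambda_1V$ along the segment is therefore at least
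\[
\rho_1\Big\|\bar e+\frac{\lambda_2}{2\rho_1}\bar y\Big\|_2^2+\rho_2\Big\|\bar\xi-\frac{\lambda_2}{2\rho_2}\bar d\Big\|_2^2\ge0 .
\]
As $V$ is concave, $\tilde f$ is convex.

From $\lambda_2\|y\|_2\le K_\lambda$ and $\|d\|_2^2\le H$ we get $0\le\tilde f-f\le B$, and the chosen penalties give $B=\epsilon/2$. A point that is $\epsilon$-suboptimal for $\tilde f$ is thus $\frac32\epsilon$-suboptimal for $f$. By Theorem~\ref{thm:upper}, its retrieved policies are $(\epsilon/\lambda_1,\epsilon/\lambda_2)$-Pareto efficient.

Accelerated projected gradient minimizes a convex function with $\beta$-Lipschitz gradient, over a compact convex set of diameter $R$, to accuracy $\epsilon$ in $O(1+R\sqrt{\beta/\epsilon})$ steps \citep{nesterov}. We may take $C_P=0$, so $\Lambda^2\le SH^3$. Working in the affine hull of $\Theta$, both $R$ and $\epsilon\beta$ are then bounded by polynomials in the listed parameters. \qed

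\subsection{Proof of Proposition \ref{prop:weights}}

Use the game described after the statement. Given $C$, choose $\epsilon$ so small that $M:=2C/\epsilon^2\ge1$ and $p_*:=\frac12M^{-1/4}>4\epsilon$. Take $\lambda_2=1$, $\lambda_1\ge1$ and $\rho_1=\rho_2=M\lambda_1$. Then \eqref{eq:old} holds. Since $\|e\|_2^2\ge2x^2$,
\[
f\ge\lambda_1(-px+2Mx^2)\ge-\lambda_1p^2/(8M).
\]
Now take a flow with $p=p_*$, $x=p_*/(4M)$ and $d_1=d_0$, and apply Lemma~\ref{lem:cert} with $\tilde r=r(d)$. Then $z^\top d=p_*$. As $p_*^4=1/(16M)$,
\[
f^\star\le p_*-\lambda_1p_*^2/(16M).
\]
For large $\lambda_1$, every $\epsilon$-suboptimal point therefore has $p\ge p_*/2$.

For $\pi\in\Pi(d)$ we have $\Gamma(\pi)_0(s,1)=\pi_0(1|s)/2\ge d_0(s,1)/2$. Hence $\Expl(\pi)\ge p_*/4>\epsilon$. Also $V(\Gamma(\pi))\le-(p_*/4)^6$, which is less than $-\epsilon/\lambda_1$ for large $\lambda_1$. The policy that always plays $0$ has zero welfare and zero exploitability. So $\pi$ is not $(\epsilon/\lambda_1,\epsilon/\lambda_2)$-Pareto efficient. \qed

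\end{document}
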